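# A Pathwise Proof of the Recency Guarantees in Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A temporal-difference (TD) method follows the recency heuristic when the weight it gives to a TD error never grows with the delay. Daley, Machado, and White (2024) showed that, among affine combinations of $n$-step returns, this property singles out the convex ones. They deduced that such methods 1) contract toward the true value function, 2) have variance bounded in terms of the contraction modulus, and 3) converge. We give a simpler proof of the whole result. One identity, valid on every sample path, replaces the reparameterization of operators and the interchange of double series. It also shows that each sampled target is already a contraction, so noise needs to be controlled only at the true value function. Almost-sure convergence then follows from martingale convergence and a single inequality between upper limits, with no stochastic-approximation theorem.

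## 1 Introduction

An agent that receives a reward must decide how to share the credit among its earlier experiences. The usual rule is to favor the latest ones (Sutton, 1984). Both TD($\lambda$) (Sutton, 1988) and $n$-step methods (Watkins, 1989) follow this *recency heuristic*.

Daley et al. (2024) explained why the rule is safe. Their main result is a chain of statements in their Sections 5 and 6. Every linear TD operator with the correct fixed point is a weighted sum of TD errors. After normalization, the weights obey the heuristic exactly when the target is a convex combination of $n$-step returns. Such targets contract, have bounded variance, and lead to convergence.

Most of the work in this chain lies in the last link, which is delegated to a theorem on asynchronous stochastic approximation (Bertsekas & Tsitsiklis, 1996, Prop. 4.4). The proof of that theorem bounds the iterates by rescaling and then traps them in a sequence of shrinking boxes (see also Tsitsiklis, 1994). The box induction remains in use (e.g., Chang & Bansal, 2026). An elementary alternative for one-step Q-learning constructs an auxiliary decision process (Regehr & Ayoub, 2021). The contraction itself can also be proved with nonnegative matrices (Munos et al., 2016; Daley et al., 2023) or randomized stopping times (Yu et al., 2018). Those arguments concern the expected update, and leave the sampled one to be handled separately.

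We shorten the chain by working with the sampled target throughout. The idea of measuring noise at the fixed point comes from Szepesvári & Littman (1999), whose general theorem also relies on rescaling, and Wainwright (2019) uses it for synchronous Q-learning. Amortila et al. (2020) use the pathwise contraction of the $\lambda$-return in a coupling argument. Our contribution is to combine these ideas with an expansion around the Monte Carlo return, which makes a complete proof short for arbitrary weights. The only result we import beyond elementary analysis is the martingale convergence theorem stated in Section 2.

## 2 Background

Fix a finite Markov decision process (MDP), a policy $\pi$, and a discount factor $\gamma\in[0,1)$. The contraction and variance bounds of Daley et al. (2024) also require $\gamma<1$. Rewards are $R_t=r(S_t,A_t)$, the Monte Carlo return is $G_t=\sum_{i\ge0}\gamma^iR_{t+i}$, and $v_\pi(s)=\mathbb E[G_t\mid S_t=s]$.

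Write $P$ for the transition matrix under $\pi$ and $r$ for the vector of expected rewards. The Bellman operator $Tv=r+\gamma Pv$ fixes $v_\pi$. All norms are maximum norms.

**Multistep Returns.** For a value estimate $v$, put $V_t=v(S_t)$ and $\delta_t=R_t+\gamma V_{t+1}-V_t$. The $n$-step return is

$$G^{(n)}_t=\sum_{i=0}^{n-1}\gamma^iR_{t+i}+\gamma^nV_{t+n},\qquad n\ge0,$$

and its conditional mean is $(T^nv)(S_t)$. A combination $\sum_{n\ge1}c_nG_t^{(n)}$ is *affine* if $\sum_{n\ge1}c_n=1$. It is *convex* if, in addition, every $c_n$ is nonnegative.

**Sample-Realizable Operators.** Following Daley et al. (2024), we call an operator *sample realizable* if it equals

$$v\mapsto\sum_{i\ge0}\big[a_i(\gamma P)^ir+b_i(\gamma P)^iv\big]$$

for bounded real sequences $(a_i)$ and $(b_i)$.

**Martingale Convergence.** Let $X_t$ be square integrable and $\mathcal F_{t+1}$-measurable, with $\mathbb E[X_t\mid\mathcal F_t]=0$. Then $\sum_tX_t$ converges almost surely on the event that $\sum_t\mathbb E[X_t^2\mid\mathcal F_t]<\infty$ (Williams, 1991, Sec. 12.13).

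## 3 Expanding Around the Monte Carlo Return

We first specify the estimators under study.

**Definition 1 (Linear Return).** A linear return is given by real weights $(h_i)_{i\ge0}$ with $\sum_i|h_i|\gamma^i<\infty$. Its target and its expected operator are

$$\hat G_t(v)=V_t+\sum_{i\ge0}h_i\gamma^i\delta_{t+i},\tag{1}$$

$$Hv=v+\sum_{i\ge0}h_i(\gamma P)^i(Tv-v).\tag{2}$$

**Definition 2 (Recency Heuristics; Daley et al., 2024).** The weights obey the *weak* recency heuristic if they are nonnegative and nonincreasing. They obey the *strong* one if they are positive and strictly decreasing.

Either heuristic implies the summability in Definition 1. With the convention $h_{-1}=1$, set

$$c_n=h_{n-1}-h_n\quad(n\ge0),\qquad \beta=\sum_{n\ge0}|c_n|\gamma^n,\qquad W=\sum_{i\ge0}h_i\gamma^i.\tag{3}$$

Here $W$ measures the discounted length of the credit-assignment window. The rest of the paper rests on the following identity.

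**Lemma 1.** *On every trajectory,*

$$\hat G_t(v)=G_t+\sum_{n\ge0}c_n\big(G_t^{(n)}-G_t\big).\tag{4}$$

*Consequently,*

$$Hv=v_\pi+\sum_{n\ge0}c_n(T^nv-v_\pi)=v_\pi+\sum_{n\ge0}c_n(\gamma P)^n(v-v_\pi).\tag{5}$$

*Proof.* See Appendix A.1.

This is summation by parts, a familiar tool for eligibility traces (e.g., Daley et al., 2023). Centering at $G_t$ makes the differences decay like $\gamma^n$. No boundary term appears, even when $h_i$ does not tend to zero.

## 4 Recency Is Convexity

The structural part of the result now amounts to reading off coefficients.

**Proposition 1.**

*(a) Every sample-realizable operator that fixes $v_\pi$ has the form (2). For the given MDP, the weights can be chosen so that $h_i\to0$. For any such choice,*

$$Hv=\Big(1-\sum_{n\ge1}c_n\Big)v+\sum_{n\ge1}c_nT^nv.\tag{6}$$

*(b) The affine returns are exactly the linear returns with $h_0=1$ and $h_i\to0$. An affine return obeys the weak heuristic if and only if it is convex. It obeys the strong heuristic if and only if $c_n>0$ for every $n\ge1$.*

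*Proof.* See Appendix A.2.

Our proof of (a) bypasses two gaps in the original argument (Daley et al., 2024, App. A.1). That argument infers that all coefficients $z_i$ vanish from $\sum_iz_i(\gamma P)^iv_\pi=0$, which does not follow in a fixed MDP (take $r=0$). It also uses $h_i\to0$ without establishing it. We need only the fact that an affine map is determined by its linear part and one fixed point.

## 5 How Fast and How Noisy Is a Backup?

In (4), the estimate $v$ enters only through the terms $c_n\gamma^nV_{t+n}$. A Lipschitz bound therefore holds before any expectation is taken.

**Proposition 2.**

*(a) For every linear return, every trajectory, and all $v,v'$,*

$$|\hat G_t(v)-\hat G_t(v')|\le\beta\|v-v'\|.\tag{7}$$

*The operator $H$ fixes $v_\pi$ and is $\beta$-Lipschitz. Moreover, $\beta\ge1-(1-\gamma)W$, and the inequality is strict if $\gamma>0$ and some $c_n$ is negative.*

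*(b) Suppose the weak heuristic holds and $h_0=1$, as it does for every convex return. Then*

$$\beta=1-(1-\gamma)W\le\gamma.$$

*For fixed $v$, with $\kappa_t=\sup_{i,j\ge0}\operatorname{Cov}[\delta_{t+i},\delta_{t+j}\mid S_t]$,*

$$\operatorname{Var}[\hat G_t(v)\mid S_t]\le\Big(\frac{1-\beta}{1-\gamma}\Big)^2\kappa_t.\tag{8}$$

*Proof.* See Appendix A.3.

Thus, among affine returns with the same window $W$, the convex ones have the smallest modulus $\beta$. The factor in (8) is just $W^2$, so the variance bound can be read directly from (1). Covariances between $n$-step returns are not needed.

## 6 Why Do the Sampled Updates Converge?

Starting from any $v_0$, consider the backups

$$v_{t+1}(s)=v_t(s)+\alpha_t(s)\big(\hat G_t(v_t)-v_t(s)\big),\qquad \alpha_t(s)=\alpha_t\mathbf 1\{S_t=s\},\tag{9}$$

where $\alpha_t\in[0,1]$. We allow either of two sampling schemes.

- **Fresh rollouts.** The state $S_t$ and step size $\alpha_t$ are chosen from past information. The target is then computed on a new on-policy rollout from $S_t$. This is the setting with conditionally zero-mean noise to which the cited stochastic-approximation theorem applies.
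- **One trajectory.** All targets are computed on the same on-policy trajectory, and $\alpha_t$ is determined by the history up to $S_t$.

**Proposition 3.** *Suppose that the weak heuristic holds with $h_0>0$, or that $\beta<1$. Assume that, almost surely, every state $s$ satisfies $\sum_t\alpha_t(s)=\infty$ and $\sum_t\alpha_t(s)^2<\infty$. Then, under either sampling scheme, $v_t\to v_\pi$ almost surely.*

*Proof.* See Appendix A.4.

Under the heuristic, the condition $h_0>0$ excludes only the method that never updates.

The proof compares $\hat G_t(v_t)$ with $\hat G_t(v_\pi)$. By (7), they differ by at most $\beta\|v_t-v_\pi\|$. The noise in $\hat G_t(v_\pi)$ does not involve the iterates, and it averages out. Hence $L=\limsup_t\|v_t-v_\pi\|$ satisfies $L\le\beta L$.

Convergence with overlapping targets is classical for TD($\lambda$) and related methods (Jaakkola et al., 1994; Bertsekas & Tsitsiklis, 1996, Sec. 5.3). It normally needs an additional argument, because successive targets share transitions. Our proof never takes a conditional expectation involving $v_t$, so the two schemes differ only in the choice of a filtration.

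## 7 Is the Heuristic Necessary?

Two short calculations recover the observation of Daley et al. (2024) that violating the heuristic may or may not cause divergence.

First, let $\gamma=1/2$ and $h=(1,0,1,0,0,\dots)$. These weights violate the heuristic, but $\beta=\frac12+\frac14+\frac18<1$. Proposition 3 therefore gives convergence.

Second, take their counterexample: $h=(0,1,0,0,\dots)$, $\gamma=0.9$, zero rewards, and two states with self-transition probability $0.4$. The vector $(1,-1)$ is an eigenvector of the symmetric matrix $\gamma P$, with eigenvalue $z=-0.18$. The expected update $v\mapsto v+\alpha_t(Hv-v)$ multiplies $v(s_1)-v(s_2)$ by

$$1+\alpha_tz(z-1)=1+0.2124\,\alpha_t.$$

Any nonzero initial difference grows without bound when $\sum_t\alpha_t=\infty$.

## 8 Conclusion

Expanding a TD target around the Monte Carlo return displays its $n$-step weights and its pathwise contraction at once. The representation, the convexity criterion, and the variance bound each follow in a few lines. The largest saving is in convergence, which needs neither rescaling nor an induction over shrinking boxes. We have treated the tabular, on-policy theory that forms the main result of Daley et al. (2024), and have not revisited their remarks on off-policy learning or function approximation.

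## A Proofs

### A.1 Proof of Lemma 1

Put $E_n=G_t^{(n)}-G_t=\gamma^n(V_{t+n}-G_{t+n})$. Then $E_n=O(\gamma^n)$ uniformly over trajectories, and $E_{i+1}-E_i=\gamma^i\delta_{t+i}$. Hence

$$\hat G_t(v)-G_t=E_0+\sum_{i\ge0}h_iE_{i+1}-\sum_{i\ge0}h_iE_i=\sum_{n\ge0}c_nE_n,$$

where each series converges absolutely and uniformly. This is (4). Taking conditional means and using $T^nv_\pi=v_\pi$ gives (5). ∎

### A.2 Proof of Proposition 1

(a) A sample-realizable operator that fixes $v_\pi$ equals

$$v\mapsto v_\pi+\sum_{n\ge0}b_n(\gamma P)^n(v-v_\pi).$$

This is (5) for the weights $h_i=1-b_0-\dots-b_i$. They grow at most linearly, so they satisfy Definition 1.

The polynomials in $\gamma P$ form a finite-dimensional space of matrices, which is therefore closed. So $\sum_ih_i(\gamma P)^i$ equals a polynomial in $\gamma P$. Its coefficients are eventually zero and give the same operator in (2).

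Whenever $h_i\to0$, we have $\sum_{n\ge0}c_n=1$. Then $v_\pi$ cancels from the middle expression in (5), leaving (6).

(b) The formula $h_i=1-c_1-\dots-c_i$ inverts the differencing in (3). It matches sequences $(c_n)_{n\ge1}$ of sum one with weights satisfying $h_0=1$ and $h_i\to0$. For these weights, $c_0=0$ and $G_t$ cancels from (4), so $\hat G_t(v)=\sum_{n\ge1}c_nG_t^{(n)}$.

The weights are nonincreasing exactly when $c_n\ge0$ for all $n\ge1$, and strictly decreasing exactly when $c_n>0$ for all $n\ge1$. Since $h_i\to0$, the sign conditions in Definition 2 are then automatic. ∎

### A.3 Proof of Proposition 2

(a) By (4),

$$\hat G_t(v)-\hat G_t(v')=\sum_{n\ge0}c_n\gamma^n(v-v')(S_{t+n}),$$

which gives (7). The claims about $H$ follow from (5) and $\|P\|=1$. By (3),

$$\sum_{n\ge0}c_n\gamma^n=1+\gamma W-W.$$

Comparing this sum with $\beta$ term by term proves the last claim.

(b) Now every $c_n\ge0$, so $\beta=1-(1-\gamma)W$. Since $W\ge h_0=1$, we get $\beta\le\gamma$. The TD errors are bounded and their weights are nonnegative, so (1) gives

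$$\operatorname{Var}[\hat G_t(v)\mid S_t]=\sum_{i,j\ge0}h_ih_j\gamma^{i+j}\operatorname{Cov}[\delta_{t+i},\delta_{t+j}\mid S_t]\le W^2\kappa_t.$$

Substituting $W=(1-\beta)/(1-\gamma)$ yields (8). ∎

### A.4 Proof of Proposition 3

We use a variant of Kronecker's lemma. Its proof shifts the iterate by the tail of the noise series, a standard device (see Kushner & Yin, 2003).

**Lemma 2.** *Let $a_t\in[0,1]$ with $\sum_ta_t=\infty$, and let real sequences satisfy $y_{t+1}=(1-a_t)y_t+a_t(x_t+w_t)$. If $\sum_ta_tw_t$ converges, then $\limsup_t|y_t|\le\limsup_t|x_t|$.*

*Proof.* Put $\xi_t=\sum_{k\ge t}a_kw_k$, which tends to zero, and $u_t=y_t+\xi_t$. Then

$$u_{t+1}=(1-a_t)u_t+a_t(x_t+\xi_t).$$

For any $B>\limsup_t|x_t|$, we eventually have $|u_{t+1}|-B\le(1-a_t)(|u_t|-B)$. Every tail of the product $\prod_t(1-a_t)$ is zero, so $\limsup_t|y_t|=\limsup_t|u_t|\le B$. ∎

Assume first that $\beta<1$. Let $\delta^*_{t,i}$ be the TD error at delay $i$ in the $t$-th target, evaluated at $v_\pi$. These errors are bounded by a constant $D$. Put

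$$e_t=v_t-v_\pi,\qquad d_t=\hat G_t(v_t)-\hat G_t(v_\pi),\qquad \varepsilon_m=D\sum_{i\ge m}|h_i|\gamma^i.$$

By (1), (7), and (9),

$$e_{t+1}(s)=(1-\alpha_t(s))\,e_t(s)+\alpha_t(s)\Big(d_t+\sum_{i\ge0}h_i\gamma^i\delta^*_{t,i}\Big),\qquad|d_t|\le\beta\|e_t\|.\tag{10}$$

*Step 1: The noise series converge.* Fix $s$ and $i$. With fresh rollouts, let $\mathcal F_t$ contain everything preceding rollout $t$, including $S_t$ and $\alpha_t$. With one trajectory, let $\mathcal F_t$ be the history up to $S_{t+i}$. In both cases, $\alpha_t(s)$ is $\mathcal F_t$-measurable and $\delta^*_{t,i}$ is $\mathcal F_{t+1}$-measurable. The Bellman equation gives $\mathbb E[\delta^*_{t,i}\mid\mathcal F_t]=0$. Since $D^2\sum_t\alpha_t(s)^2<\infty$, the series $\sum_t\alpha_t(s)\delta^*_{t,i}$ converges almost surely.

There are countably many pairs $(s,i)$. Fix a sample path on which all these series converge and the step-size conditions hold.

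*Step 2: The errors are bounded.* Let $K=\max\{\|e_0\|,\varepsilon_0/(1-\beta)\}$. If $\|e_t\|\le K$, the large parenthesis in (10) has absolute value at most $\beta K+\varepsilon_0\le K$, so $\|e_{t+1}\|\le K$. (This is the usual induction for Q-learning; see Gosavi, 2006.) Thus $L=\limsup_t\|e_t\|$ is finite.

*Step 3: The upper limit is zero.* Fix $m$ and $s$. Apply Lemma 2 to (10) with $y_t=e_t(s)$, $a_t=\alpha_t(s)$, and

$$w_t=\sum_{i<m}h_i\gamma^i\delta^*_{t,i},\qquad x_t=d_t+\sum_{i\ge m}h_i\gamma^i\delta^*_{t,i}.$$

Step 1 shows that $\sum_ta_tw_t$ converges, so $\limsup_t|e_t(s)|\le\beta L+\varepsilon_m$. Maximizing over the finitely many states and letting $m\to\infty$ gives $L\le\beta L$. Hence $L=0$.

Finally, suppose the weak heuristic holds with $h_0>0$. Replacing $h_i$ by $h_i/h_0$ and $\alpha_t$ by $h_0\alpha_t$ leaves (9) unchanged, and Proposition 2(b) then gives $\beta\le\gamma<1$. The new step sizes are bounded, which suffices for Step 1. They also tend to zero almost surely, so the pathwise Steps 2 and 3 can start at a time after which they are at most one. ∎
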